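# A sharp threshold for credible threats in dynamic network congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network congestion game (dynamic NCG), $n$ players travel in lockstep from a common source to a common target, and choose each edge after observing the play so far. Bertrand, Markey, Sadhukhan and Sankur proved that these games always have pure Nash equilibria, and gave algorithms for finding their best and worst subgame-perfect equilibria. We determine how much credibility can be added to their existence theorem, and at what social cost.

Call a pure Nash equilibrium *$\alpha$-credible* if, after every history, no player can divide their remaining cost by more than $\alpha$. The case $\alpha=1$ is subgame perfection. For polynomial costs of degree at most $d$ with nonnegative coefficients, there is a sharp threshold at $\alpha=2^d$. For $\alpha\ge 2^d$, every game has an $\alpha$-credible equilibrium whose social cost is optimal up to a factor depending only on $d$; for affine costs this factor is $4/3$. For $1\le\alpha<2^d$, such equilibria may fail to exist. Moreover, for every large $n$, some $n$-player game has a subgame-perfect equilibrium, yet all its $\alpha$-credible equilibria cost $(1-o(1))\,n^d$ times the optimum. This is asymptotically tight, since no Nash equilibrium exceeds the factor $n^d$.

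## 1 Introduction

Network congestion games describe selfish users who route traffic through a shared network [15]. Two facts explain much of their appeal: pure Nash equilibria exist, and they are reasonably efficient. With affine costs, every pure equilibrium costs at most $5/2$ times the social optimum [3, 8]. If all players have the same source and target, some equilibrium costs at most $4/3$ times the optimum [12].

**Dynamic network congestion games.** Bertrand, Markey, Sadhukhan and Sankur [4] introduced a variant in which the players move synchronously, one edge per step. Only simultaneous users of an edge congest each other, and each choice may depend on the whole history. They proved that a Nash equilibrium (NE) always exists. The equilibrium they construct is *blind*: each player follows a fixed path, whatever the others do.

**Credible threats.** Keeping to a fixed path is itself a threat, and it may be an empty one. If somebody else moves onto that path, the player might prefer to give way. Subgame-perfect equilibria (SPEs) exclude empty threats, and [4] gives algorithms that decide whether an SPE exists and compute the best and the worst one.

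This leaves two questions. How close to subgame perfection can the existence theorem be pushed? And how much efficiency is lost by insisting on credible threats? To make them quantitative, we call an NE *$\alpha$-credible* if its continuation after any history is an $\alpha$-approximate NE. The equilibrium itself is exact, and only the threats supporting it are approximate.

**Our contributions.** We answer both questions for pure strategies, a common source and target, and polynomial costs of degree at most $d$ with nonnegative coefficients. Let
$$\theta_d=\bigl(1-d\,(d+1)^{-(d+1)/d}\bigr)^{-1},\qquad\text{so that }\theta_1=4/3 .$$

| | An $\alpha$-credible NE | Worst-case ratio of the best one to the optimum |
|---|---|---|
| $1\le\alpha<2^d$ | may not exist | $(1-o(1))\,n^d$, among $n$-player games that have one |
| $\alpha\ge 2^d$ | always exists | $\theta_d$, as a supremum over all games |

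The main result is the lower bound in the first row (Theorem 7). No NE costs more than $n^d$ times the optimum, so the best SPE can be asymptotically as bad as any equilibrium could be. For affine costs, the price of stability is thus $4/3$ for NEs, but $n-n^{o(1)}$ or more for SPEs. It remains that large if threats need only be credible up to a factor $1.99$, and it returns to $4/3$ at factor $2$ (Theorem 5).

The lower bound requires almost all players to follow a deviator onto any one of linearly many edges, although each of them would rather be alone. We show that $n^{o(1)}$ further players suffice to make this behaviour subgame perfect.

**Comparison with related work.** The paper [4] and its timed extension [14] compute prices of anarchy and stability for a given game. We know of no earlier worst-case bounds on the efficiency of SPEs in this model.

The closest result is due to Correa, de Jong, de Keijzer and Uetz [9]. They showed that SPEs can be unboundedly inefficient, with affine costs, when players choose entire paths one after the other. The idea of later players punishing earlier ones is already present there. In a dynamic NCG, however, all players start together, nobody can commit to a path beyond its next branching, and SPEs need not exist. SPEs have also been studied in dynamic resource allocation games [2] and in queueing models [5].

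We use several known ideas. Minimizers of Rosenthal's potential are minimum-cost flows [11], and their efficiency was determined by Fotakis [12]. Lemma 3 is an instance of the theory of substitutes and complements in flows [13]. Punishing only the most recent deviator goes back to Abreu [1]. Lemma 8 adapts the proof that symmetric two-action games have pure equilibria [7]. The hierarchy of ranks in Section 4.3 is modelled on lower bounds for selfish load balancing [6, 10].

## 2 Preliminaries

### 2.1 Dynamic network congestion games

We use the model of [4], and write $[n]=\{1,\dots,n\}$. An *arena* $\mathcal A$ is a finite directed graph with distinguished states $\mathsf{src}$ and $\mathsf{tgt}$, and a non-decreasing cost function $f_e\colon\mathbb N\to\mathbb N$ on each edge $e$. The target is reachable from every state, and its only outgoing edge is a loop of cost $0$.

In the game $\langle\mathcal A,n\rangle$, all $n$ players start at $\mathsf{src}$. At each step, they simultaneously choose and traverse one edge each. If $x$ players choose $e$ at that step, each of them pays $f_e(x)$. The cost of a player is the sum of their payments, or $+\infty$ if they never reach $\mathsf{tgt}$.

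A *configuration* maps each player to a state. A *history* is a finite sequence of successive configurations beginning with the initial one. A *strategy* maps each history to an edge available to the player; all strategies are pure. A profile $\sigma$ determines a play, called its *outcome*, and costs $\mathrm{cost}_i(\sigma)$. The *residual profile* $\sigma^h$ is the profile induced by $\sigma$ from the last configuration of history $h$. Its costs include only the payments made after $h$.

For $d\ge1$, a game has *degree $d$* if every $f_e$ is a polynomial of degree at most $d$ with coefficients in $\mathbb N$. Only the values at $1,\dots,n$ matter, so such games also fit the piecewise-affine format of [4]. We write $\mathrm{dist}(v)$ for the least cost of a path from $v$ to $\mathsf{tgt}$ when each edge $e$ costs $f_e(1)$. A player at $v$ always pays at least $\mathrm{dist}(v)$ from then on.

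### 2.2 Social optima and equilibria

The *social cost* of a profile is the sum of the players' costs, and $\mathrm{opt}$ denotes its minimum. For $\alpha\ge1$, a profile $\sigma$ is an *$\alpha$-NE* if $\mathrm{cost}_i(\sigma)\le\alpha\cdot\mathrm{cost}_i(\sigma_{-i},\sigma_i')$ for every player $i$ and every strategy $\sigma'_i$. An NE is a $1$-NE.

**Definition 1.** An NE $\sigma$ is *$\alpha$-credible* if $\sigma^h$ is an $\alpha$-NE for every history $h$. An SPE is a $1$-credible NE.

The following bound is the one that our construction will match.

**Lemma 2.** *In an $n$-player game of degree $d$, every NE has social cost at most $n^d\cdot\mathrm{opt}$.*

*Proof.* We have $f_e(n)\le n^df_e(1)$, so each player can secure cost at most $n^d\,\mathrm{dist}(\mathsf{src})$ by following a fixed path. On the other hand, $\mathrm{opt}\ge n\cdot\mathrm{dist}(\mathsf{src})$. ∎

## 3 Credible equilibria above the threshold

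In this section, we construct equilibria in which the players route themselves as if the most recent deviator did not exist.

**Plans and potentials.** Let $c$ be a configuration and $I\subseteq[n]$. An *$I$-plan* from $c$ is a family $\pi=(\pi_i)_{i\in I}$, where $\pi_i$ is a path from $c(i)$ that reaches $\mathsf{tgt}$ and stays there. We write $\mathrm{cost}_j(\pi)$ for the cost of player $j$ when only the players of $I$ are present, and $\pi_J$ for the restriction of $\pi$ to $J\subseteq I$. As in [4, 15], the *potential* of $\pi$ is
$$\psi(\pi)=\sum_{t\ge1}\sum_{e}\ \sum_{k=1}^{\mathrm{load}_e(\pi,t)}f_e(k),$$
where $\mathrm{load}_e(\pi,t)$ counts the paths using $e$ at step $t$. For every $j\in I$,
$$\psi(\pi)=\psi(\pi_{I\setminus\{j\}})+\mathrm{cost}_j(\pi).\tag{1}$$

Let $\Phi(c,I)\in\mathbb N$ be the least potential of an $I$-plan from $c$. We call the plans attaining it *minimal*. A minimal plan remains minimal when its first step is removed. We need two facts about minimum-cost flows, which are proved in Appendix A for completeness.

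**Lemma 3.** *For every configuration $c$ and all distinct $i,j\in I$,*
$$\Phi(c,I\setminus\{i\})-\Phi(c,I\setminus\{i,j\})\ \le\ \Phi(c,I)-\Phi(c,I\setminus\{j\}).$$

**Lemma 4** (after [12])**.** *In a game of degree $d$, a minimal $[n]$-plan from the initial configuration has social cost at most $\theta_d\cdot\mathrm{opt}$.*

**Theorem 5.** *Let $\beta\ge1$. If $f_e(x+1)\le\beta f_e(x)$ for all edges $e$ and all $x\ge1$, then the game has a $\beta$-credible NE whose outcome follows a minimal plan. In particular, every game of degree $d$ has a $2^d$-credible NE of social cost at most $\theta_d\cdot\mathrm{opt}$.*

*Proof.* With each history we associate an $[n]$-plan $\pi$ from its last configuration, and at most one *marked* player. Let $U$ be the set of unmarked players. We maintain two invariants: $\pi_U$ is a minimal $U$-plan, and the path of the marked player, if any, is a cheapest one against $\pi_U$.

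Initially nobody is marked and $\pi$ is minimal. The profile $\sigma$ tells each player to take the first edge of their path. After each step, the plan is updated as follows.

- If nobody deviated, the first step of $\pi$ is removed.
- If only the marked player deviated, the others keep the rest of their paths, and the marked player receives a new cheapest path.
- If only an unmarked player $j$ deviated, then $j$ becomes the sole marked player. The others receive a minimal $([n]\setminus\{j\})$-plan, and $j$ receives a cheapest path against it.
- If several players deviated, nobody is marked and a new minimal plan is chosen.

These rules preserve the invariants. Fix a history, with its plan $\pi$ and set $U$. The marked player cannot affect the paths of the others, and is therefore playing a best response.

We claim that, *whatever an unmarked player $j$ does, they pay at least $\mathrm{cost}_j(\pi_U)$*. This is clear if $j$ follows $\pi_j$. Otherwise, suppose that $j$ first departs from $\pi_j$ at step $k$, and let $c'$ be the configuration after that step. Let $A$ be the cost of $j$ during these $k$ steps when only the players of $U$ are counted in the loads. Let $B$ be the contribution of these steps to $\psi(\pi_{U\setminus\{j\}})$.

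Following the $k$ steps and then a minimal $U$-plan from $c'$ gives a $U$-plan. Hence $\psi(\pi_U)\le B+A+\Phi(c',U)$. We also have $\psi(\pi_{U\setminus\{j\}})\ge B+\Phi(c',U\setminus\{j\})$. By (1), and by Lemma 3 if $U\neq[n]$,
$$\mathrm{cost}_j(\pi_U)\le A+\Phi(c',U)-\Phi(c',U\setminus\{j\})\le A+\Phi(c',[n])-\Phi(c',[n]\setminus\{j\}).$$

Player $j$ actually pays at least $A$ before $c'$. From $c'$ on, the others follow one fixed minimal $([n]\setminus\{j\})$-plan, however often $j$ deviates again. By (1), any path to $\mathsf{tgt}$ then costs $j$ at least $\Phi(c',[n])-\Phi(c',[n]\setminus\{j\})$. This proves the claim.

The marked player adds at most one to each load, so $\mathrm{cost}_j(\pi)\le\beta\cdot\mathrm{cost}_j(\pi_U)$. Every residual profile is thus a $\beta$-NE. Initially $U=[n]$, so $\sigma$ is an exact NE. For degree $d$, take $\beta=2^d$ and apply Lemma 4. ∎

**Remark 6.** Pigou's example shows that $\theta_d$ cannot be lowered, even for unrestricted NEs. Take two disjoint routes whose first edges cost $x^d$ and $n^d+1$, all other edges being free. In every NE, all players take the first route. As $n$ grows, the ratio to the optimum tends to $1/\min_{0\le t\le1}(t^{d+1}+1-t)=\theta_d$.

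## 4 Credible equilibria below the threshold

We now show that both existence and efficiency are lost as soon as $\alpha<2^d$.

**Theorem 7.** *There is a function $q(n)=n^{o(1)}$ with the following property. Let $d\ge1$ and $1\le\alpha<2^d$. For every sufficiently large $n$, there is an $n$-player game of degree $d$, with $\mathrm{opt}>0$, such that*

1. *the game has an SPE;*
2. *every $\alpha$-credible NE, and in particular every SPE, has social cost at least $(n-q(n))^d\cdot\mathrm{opt}$.*

*The arena has polynomially many states in $n$, and is acyclic apart from the loop on $\mathsf{tgt}$.*

The arena has a cheap part and an expensive part. No credible equilibrium sends everybody to the cheap part (Section 4.2). A player accepts the expensive part only if almost everybody goes there (Section 4.3). Finally, sending everybody there can be made subgame perfect (Section 4.4).

### 4.1 Ordered networks

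An *ordered network* is a finite acyclic graph without parallel edges, with a cost function on each edge and a linear order on the vertices. Every edge goes forward in the order, $\mathsf{src}$ is first, and $\mathsf{tgt}$ is last. Every vertex except $\mathsf{tgt}$ has an outgoing edge. A vertex is *branching* if it has at least two.

We turn an ordered network into an arena in two steps.

1. Replace each vertex $v\ne\mathsf{src}$ with $m\ge3$ outgoing edges by a chain $v=v^1\to\dots\to v^{m-1}$ of free edges, whose vertices are consecutive in the order. The $k$-th edge of $v$ now leaves from $v^k$, and the $m$-th also leaves from $v^{m-1}$.
2. Number the resulting vertices $0,1,2,\dots$ in order. Replace each edge from number $k$ to number $k'$ by a path of $k'-k$ edges. The first of these carries the cost function and the others are free. Add the loop on $\mathsf{tgt}$.

Vertex number $k$ is reached only at time $k$. The vertices of the network therefore take *turns*: during the turn of $v$, the players at $v$ select their edges, and nobody else has a choice. All users of an edge of the network pay for it at the same step. Its load is thus the total number of players whose route contains it.

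A *position* is a reachable configuration at the beginning of a turn. A player is *bound for* $v$ if they are at $v$ or on a subdivided edge leading to $v$.

**Lemma 8.** *In the game of an ordered network, there is an SPE from every position other than the initial one.*

Let $\rho$ be a play from some position. A *deviation* from $\rho$ consists of one player selecting a different edge at some turn, everything else up to the end of that turn being as in $\rho$. The deviation is *deterred* if there is an SPE from the resulting position under which the deviator's overall cost is at least their cost in $\rho$.

**Lemma 9.** *Let $\rho$ be a play from a position. Suppose that each branching vertex other than $\mathsf{src}$ is visited by at most one player in $\rho$, and that all deviations from $\rho$ are deterred. Then $\rho$ is the outcome of an SPE from that position.*

Both lemmas are proved in Appendix B. The second is a simple instance of the characterization of SPE outcomes in [4].

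By Lemma 8, a deviation is deterred whenever it is unprofitable under *every* continuation. This applies to all deviations of a player who is bound for $v$ and pays exactly $\mathrm{dist}(v)$ from there.

### 4.2 A network without credible equilibria

Let $n\ge3$ and $\alpha\geq1$, and let $f$ be a non-decreasing function such that
$$\alpha\,(f(1)+2)<f(2).\tag{2}$$
The network $\mathcal F$ consists of $n-1$ *blocks*. Block $t$ has three vertices $v_t,\ell_t,\ell'_t$ and the following edges.

| Edge | Cost |
|---|---|
| $\mathsf{src}\to v_t$ and $v_t\to\ell_t$ | $0$ |
| $\mathsf{src}\to\ell_t$ | $1$ |
| $v_t\to\ell'_t$ | $2$ |
| $\ell_t\to\mathsf{tgt}$ and $\ell'_t\to\mathsf{tgt}$ | $f(x)$ |

The vertices $\ell_t$ and $\ell'_t$ are the *lanes*. They come after all vertices $v_t$ in the order.

**Lemma 10.** *Consider an ordered network containing $\mathcal F$, in which the vertices of the blocks have no further outgoing edges. With $n$ players, no $\alpha$-credible NE sends all players along edges of $\mathcal F$ at the first step.*

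*Proof.* Suppose that $\sigma$ does. Since $n-1<n<2(n-1)$, some block $s$ receives at least two players and some block $t$ receives at most one.

In block $s$, either somebody uses $\ell'_s$, or at least two players share $\ell_s$. By (2), some player $i$ of that block pays at least $f(1)+2$. There are three cases.

- *Block $t$ is empty.* Then $i$ can take $\mathsf{src}\to\ell_t$ and pay $f(1)+1$.
- *Its only player takes $\mathsf{src}\to\ell_t$.* That player pays $f(1)+1$, and would pay $f(1)$ by going through $v_t$.
- *Its only player $j$ takes $\mathsf{src}\to v_t$.* Let $i$ deviate to $\mathsf{src}\to\ell_t$. After this step, $j$ pays $f(2)$ by choosing $\ell_t$, and $f(1)+2$ by choosing $\ell_t'$. The residual profile is an $\alpha$-NE, so $j$ chooses $\ell'_t$ by (2). Hence $i$ pays $f(1)+1$.

In each case, $\sigma$ is not an NE. ∎

For $\alpha<2^d$, the function $f(x)=Lx^d$ satisfies (2) whenever $L>2\alpha/(2^d-\alpha)$. Applying Lemma 10 to $\mathcal F$ itself gives:

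**Corollary 11.** *For all $d\ge1$ and $1\le\alpha<2^d$, some three-player game of degree $d$ has no $\alpha$-credible NE.*

**Example 12.** Take $n=3$ and $f(x)=3x$, so that $\mathcal F$ has no SPE. A minimal plan uses the routes $v_1\ell_1$, $v_2\ell_2$ and $v_1\ell'_1$, at costs $3$, $3$ and $5$. Suppose that the third player moves directly to $\ell_2$. Under the profile of Theorem 5, the second player ignores this and pays $6$, although giving way would cost only $5$. The deviator then pays $7$ rather than $4$.

### 4.3 A network whose credible equilibria are all expensive

Fix $d$ and $1\le\alpha<2^d$. Let $f(x)=Lx^d$, where $L\ge2$ is an integer for which (2) holds. Set
$$H=\bigl\lceil\sqrt{\log_2n}\,\bigr\rceil+1,\qquad D=\bigl\lceil(2n^2)^{1/(H-1)}\bigr\rceil,\qquad R=2H+3 .$$

**Posts.** We add $n$ vertices to $\mathcal F$, called *posts*, each with a free edge from $\mathsf{src}$. Some of them form two identical *squads*, whose posts have ranks in $[R]$.

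- The posts of rank $R$ are the *officers*. A squad has one *enforcer* and, for each $j\in[H]$, $D-1$ *blockers of depth $j$*.
- Each post of rank $r\ge2$ has $r-1$ *subordinates* of its own, of rank $r-1$.

Let $S_r$ be the number of posts at or below a post of rank $r$. Then $S_1=1$ and $S_r=1+(r-1)S_{r-1}\le r!$. The size $Q$ of a squad therefore satisfies
$$Q\le HD\cdot R!=2^{O(\sqrt{\log n}\,\log\log n)}=n^{o(1)} .$$
We assume that $n\ge4Q+3$. The remaining $N=n-2Q$ posts are the *followers* $a_1,\dots,a_N$. We use the same names for posts and for the players occupying them. The unit of cost in this part of the network is
$$K=f(N).$$

**Gates.** For each $k\in[N]$ and each $z$ that is a lane or $\mathsf{tgt}$, we add a *gate* $g_{k,z}$, with edges
$$a_k\xrightarrow{\ 0\ }g_{k,z}\xrightarrow{\ Kx\ }z .$$
There are $N(2n-1)\le D^{H-1}$ gates.

**The tree.** We add a complete $D$-ary tree of height $H$. Each node $u$ other than the root is reached through an *entry* $\hat u$:
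$$\mathrm{parent}(u)\xrightarrow{\ 0\ }\hat u\xrightarrow{\ 2Kx\ }u .$$
Each gate $g$ is assigned its own node of depth $H-1$. The first child of that node is denoted $u_g$, and has a free edge to $g$. All other leaves are *dummy*, and have an edge to $\mathsf{tgt}$ of constant cost $K$.

Each enforcer has a free edge to the root. Each blocker of depth $j$ has a free edge to the entry of every node of depth $j$.

**Desks.** Each post $p$ of a squad has a *desk* $\delta_p$, with edges
$$p\xrightarrow{\ 0\ }\delta_p\xrightarrow{\ Kx\ }\mathsf{tgt}.$$
Each subordinate of $p$ also has a free edge to $\delta_p$.

**The order.** The vertices are ordered as follows: $\mathsf{src}$; the vertices $v_t$; the followers $a_1,\dots,a_N$; the posts of the squads, by increasing rank; the tree from the root down, each entry just before its node; the gates; the desks; the lanes; $\mathsf{tgt}$.

Let $\mathcal G$ be the resulting $n$-player game. It has degree $d$ and polynomially many states. Every post $p$ satisfies $\mathrm{dist}(p)=K$.

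**Lemma 13.** *In $\mathcal G$, we have $0<\mathrm{opt}\le nL+2$, and every $\alpha$-credible NE has social cost at least $(N-1)K$.*

*Proof.* Every route costs at least $L$. Sending one player along each route $v_t\ell_t$, and the last one along $v_1\ell'_1$, costs $nL+2$.

Consider an $\alpha$-credible NE, and let $m$ be the number of players it sends to posts. Each of them pays at least $K$, and $m\ge1$ by Lemma 10. At most $n-1$ players take edges of $\mathcal F$ at the first step, so some block $t$ receives at most one of them.

Let one of the $m$ players switch to the route $v_t\ell_t$. The only other players who can reach $\ell_t$ are the $m-1$ players at posts and at most one player in block $t$. The deviator thus pays at most $f(m+1)$. The NE condition gives $f(N)=K\le f(m+1)$, so $m\ge N-1$. ∎

### 4.4 Existence of a subgame-perfect equilibrium

A follower $a_k$ *rests* by going to $\mathsf{tgt}$ through $g_{k,\mathsf{tgt}}$. A member of a squad rests by going through their own desk. In our equilibrium, each player takes a different post and rests.

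Three layers of threats support this play. The followers punish a player who heads for a lane. An enforcer punishes a follower who refuses to take part. The enforcer needs no further threat, because the rest of the squad has already crowded all its alternatives.

**The chase.** An *intrusion on lane $\ell$* is a position, at the turn of $a_1$, in which one player is bound for $\ell$ and the others are bound for pairwise distinct posts. Exactly one post is then vacant. Hence at least $N-1$ followers are present, and at least one squad is complete.

The *chase* is the following play from an intrusion. Choose $N-1$ of the followers present, and call them *chasers*. Each chaser $a_k$ goes through $g_{k,\ell}$ to $\ell$, and all other players at posts rest. The lane carries $N$ players. The intruder therefore pays $K$ on it, each chaser pays $2K$ in total, and everybody else pays $K$.

**Lemma 14.** *Suppose that a chaser $a_k$ deviates from the chase by selecting a gate $g=g_{k,z}$ with $z\ne\ell$. From the resulting position, there is an SPE in which that player pays at least $2K$.*

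*Proof.* Fix a complete squad, and let $u_0,\dots,u_H=u_g$ be the branch of the tree from the root to $u_g$. Consider the following play.

- The followers who have not yet moved rest, as do the members of the other squad.
- In the complete squad, each player who is not an officer goes to the desk of their superior.
- Its enforcer follows the branch $u_0,\dots,u_H$, and then passes through $g$.
- For each $j\in[H]$, its $D-1$ blockers of depth $j$ go to the entries of the $D-1$ siblings of $u_j$, one each. Each then descends to a dummy leaf.

The last instruction can be carried out. The siblings of $u_g$ are dummy, and every node of depth less than $H$ has a dummy descendant since $D\ge2$. The subtrees used by the blockers are pairwise disjoint and avoid the enforcer's branch. Hence no vertex of the tree, and no post, is visited by two players.

The deviator shares the edge $g\to z$ with the enforcer, and so pays at least $2K$. The players who have already moved have no choice left. By Lemmas 8 and 9, it suffices to check that no other player can gain by deviating, under any continuation.

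*Resting players.* They pay $K$, which is the distance from their posts.

*Members of the complete squad of rank $r<R$.* Their superior has $r$ subordinates and does not use its own desk, so they pay $rK$. Their only alternative is their own desk. Their $r-1$ subordinates moved earlier and are already bound for it, so it would cost at least $rK$.

*Blockers.* A blocker of depth $j$ pays $2(H-j+1)K+K\le RK$. Its desk would cost at least $RK$, since its $R-1$ subordinates are already bound for it. Every other route available to it contains $H-j+1$ edges of cost $2Kx$, and then costs at least $K$ from a leaf. None of these is cheaper.

*The enforcer.* It pays $2HK$ in the tree and $2K$ on the edge $g\to z$. If $z$ is a lane, that lane carries only the enforcer and the deviator, because $z\ne\ell$; it then costs $f(2)\le K$. The total is at most $(2H+3)K=RK$.

The enforcer's desk would cost at least $RK$. Any other deviation leaves the branch at some $u_{j-1}$, for the entry of a sibling of $u_j$. A blocker is already bound for that entry, because all posts precede the tree. The enforcer then pays at least $4K$ on leaving the entry, at least $2K$ at each of the other $H-1$ depths, and at least $K$ from a leaf. This again totals at least $RK$. ∎

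**Lemma 15.** *From any intrusion, all deviations from the chase are deterred, and the chase is the outcome of an SPE.*

*Proof.* The intruder has no choice left, and the resting players pay their distance $K$. Chasers pay $2K$, so their deviations are deterred by Lemma 14. The only branching vertices visited are posts, each by one player, and Lemma 9 applies. ∎

**Lemma 16.** *The game $\mathcal G$ has an SPE.*

*Proof.* Consider the play in which the $n$ players go to the $n$ posts, one each, and rest. Everybody pays $K$. We check the condition of Lemma 9.

A player who deviates after the first step, or who moves to a different post, still pays at least $K$.

A player who takes $\mathsf{src}\to\ell_t$ creates an intrusion on $\ell_t$, nobody having a choice in between. By Lemma 15, there is an SPE under which they pay $K+1$.

Finally, suppose that a player takes $\mathsf{src}\to v_t$. Consider the play in which they continue to $\ell_t$ and the chase on $\ell_t$ follows. They pay $K$. Their deviation to $\ell'_t$ is deterred by the chase on $\ell'_t$, and all later deviations are deterred by Lemma 15. By Lemma 9, this play is the outcome of an SPE, which deters the move to $v_t$. ∎

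*Proof of Theorem 7.* Lemma 16 gives the first assertion. Since $nL+2\le(n+1)L$, Lemma 13 shows that every $\alpha$-credible NE exceeds the optimum by a factor of at least
$$\frac{(N-1)\,LN^d}{(n+1)L}\ \ge\ (N-1)^{d-1}\cdot\frac{(N-1)^2}{n+1}.$$
We have $N-1=(n+1)-(2Q+2)$, so both $N-1$ and $(N-1)^2/(n+1)$ are at least $n-4Q-3$. The second assertion follows with $q(n)=4Q+3$. ∎

**Remark 17.** The profile of cost $nL+2$ in Lemma 13 is itself an NE when played blindly. Only the player on $\ell'_1$ pays more than $L$, and each of their alternatives costs at least $\min(L+2,f(2),K)=L+2$. The factor $(n-q(n))^d$ therefore also separates the best SPE of $\mathcal G$ from its best NE.

**Remark 18.** One may also relax the initial condition, and call $\sigma$ an *$\alpha$-SPE* if $\sigma$ and all its residual profiles are $\alpha$-NEs. Theorem 5 applies to this weaker notion unchanged.

For $\alpha^3<2^d$, the lower bound survives up to a constant factor. Choose $L$, and replace the costs $1$ and $2$ in $\mathcal F$ by integers $\tau_1$ and $\tau_2$, so that each of $L+\tau_1$, $L+\tau_2$ and $2^dL$ is more than $\alpha$ times the previous term of the sequence $L,\,L+\tau_1,\,L+\tau_2,\,2^dL$. Every deviation in Lemma 10 then gains a factor greater than $\alpha$. Lemma 13 gives $m\ge\alpha^{-1/d}N-1$ and $\mathrm{opt}\le(n+2^d)L$, and the proof of Lemma 16 still applies. Every $\alpha$-SPE thus costs at least $(\alpha^{-1/d}-o(1))\,n^d\cdot\mathrm{opt}$. For $\alpha$-SPEs, we do not settle the range $2^{d/3}\le\alpha<2^d$.

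## 5 Conclusion and future works

For costs of degree $d$, the existence theorem of [4] extends to $\alpha$-credible equilibria exactly when $\alpha\ge2^d$. At the same value of $\alpha$, the worst-case price of stability of these equilibria drops from $(1-o(1))\,n^d$ to $\theta_d$.

Besides the gap in Remark 18, two questions remain. Lemma 10 relies on strategies being pure, and we do not know whether randomized SPEs can all be inefficient. Lemma 3 relies on the common target, and we do not know whether any constant credibility factor guarantees existence when the players have different targets.

## A Proofs of Section 3

Given finitely many plans from $c$, choose a time $T\ge1$ by which all their paths have reached $\mathsf{tgt}$. The *time-expanded graph* has nodes $(v,t)$ for $0\le t\le T$. For each edge $(v,v')$ and each $t\in[T]$, it has an arc from $(v,t-1)$ to $(v',t)$, with the cost function of that edge.

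The loads of an $I$-plan form a nonnegative integer flow. Each $i\in I$ supplies one unit at $(c(i),0)$, and the only sink is $(\mathsf{tgt},T)$. Conversely, since the graph is acyclic, every such flow decomposes into the paths of an $I$-plan. The potential of a flow $y$ is $\psi(y)=\sum_a\sum_{k=1}^{y_a}f_a(k)$. Each inner sum is a convex function of $y_a$.

**Proof of Lemma 3.** Let $y$ and $z$ be the flows of minimal plans for $I$ and $I\setminus\{i,j\}$. The net outflow of $y-z$ is nonnegative at every node except the sink, and is positive at $(c(i),0)$.

Let $X$ be the set of nodes reachable from $(c(i),0)$ by traversing arcs with $y_a>z_a$ forwards and arcs with $y_a<z_a$ backwards. Arcs leaving $X$ have $y_a\le z_a$, and arcs entering $X$ have $y_a\ge z_a$. The net outflow of $y-z$ from $X$ is therefore at most $0$, so $X$ contains the sink.

Take a simple path of this kind from $(c(i),0)$ to the sink, and let $\chi$ be its signed indicator vector. On each arc, $z+\chi$ and $y-\chi$ lie between $y$ and $z$, and their sum is $y+z$. They are thus nonnegative integer flows, for $I\setminus\{j\}$ and $I\setminus\{i\}$ respectively. By convexity,
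$$\Phi(c,I\setminus\{j\})+\Phi(c,I\setminus\{i\})\le\psi(z+\chi)+\psi(y-\chi)\le\psi(y)+\psi(z),$$
which is the required inequality. ∎

**Proof of Lemma 4.** Let $y$ be the flow of a minimal plan, and $o$ that of a social optimum. The circulation $o-y$ is a sum of signed unit cycles, each of which traverses arcs with $o_a>y_a$ forwards and arcs with $o_a<y_a$ backwards. Adding any one of these cycles to $y$ gives a feasible flow, and hence does not decrease $\psi$. Summing over the cycles,
$$\sum_{y_a>o_a}(y_a-o_a)f_a(y_a)\ \le\sum_{o_a>y_a}(o_a-y_a)f_a(y_a+1)\ \le\sum_{o_a>y_a}\bigl(o_af_a(o_a)-y_af_a(y_a)\bigr).\tag{3}$$

Let $\mu=\max_{0\le t\le1}t(1-t^d)=1-1/\theta_d$. If $y_a>o_a$, then $o_a(f_a(y_a)-f_a(o_a))\le\mu\,y_af_a(y_a)$, as one checks on each monomial with $t=o_a/y_a$. For these arcs we obtain
$$y_af_a(y_a)-o_af_a(o_a)\le(y_a-o_a)f_a(y_a)+\mu\,y_af_a(y_a).$$
Sum this inequality over the arcs with $y_a>o_a$ and apply (3). The social cost $C=\sum_ay_af_a(y_a)$ then satisfies $C-\mathrm{opt}\le\mu C$, that is, $C\le\theta_d\cdot\mathrm{opt}$. ∎

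## B Proofs of Section 4

The game of an ordered network has a finite horizon, so the one-step deviation principle applies. If every joint move from a configuration is followed by an SPE, and no player gains by changing only their first move, then the whole profile is an SPE.

**Proof of Lemma 8.** We show by backward induction on $k\ge1$ that there is an SPE from every configuration reachable at time $k$. This is trivial once all players are at $\mathsf{tgt}$.

At time $k\ge1$, only vertex number $k$ can offer a choice, and it has at most two outgoing edges. If nobody has a choice, the induction hypothesis suffices. Otherwise, call the two edges *left* and *right*, and let $m$ be the number of players at that vertex.

For $0\le j\le m$, let $c_j$ be the configuration reached when the first $j$ of these players go left and the others go right. Fix an SPE $\sigma_j$ from $c_j$. Counting the current step and then $\sigma_j$, let $l_j$ be the largest cost of a player going left (for $j\ge1$), and let $r_j$ be the largest cost of a player going right (for $j<m$).

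Let $j$ be the largest index such that $j=0$ or $l_j\le r_{j-1}$. If $j<m$, maximality gives $l_{j+1}>r_j$. We prescribe the move to $c_j$, followed by $\sigma_j$.

Suppose that one player switches from left to right. The configuration reached is $c_{j-1}$ up to a renaming of the players. We choose the renaming so that the deviator takes the role of a player who goes right and pays $r_{j-1}$, and continue with the renamed $\sigma_{j-1}$. The deviator pays $r_{j-1}\ge l_j$, and does not gain. Symmetrically, a player who switches from right to left is made to pay $l_{j+1}>r_j$.

Different deviators produce different configurations, so these prescriptions are compatible. After any other joint move, we continue with an arbitrary SPE. The one-step deviation principle concludes the proof. ∎

**Proof of Lemma 9.** We proceed backwards along the turns of $\rho$. Suppose that the part of $\rho$ after the turn of $v$ is the outcome of an SPE $\sigma'$. If $v$ is not branching, or nobody visits it, then nobody has a choice during this turn and there is nothing to prove.

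Suppose that $v\ne\mathsf{src}$ is branching and is visited by one player $i$. We continue with $\sigma'$ after the edge prescribed by $\rho$, and with a deterring SPE after each other edge. This assigns to every edge of $v$ a total cost for $i$, and the prescribed edge is a cheapest one. At each vertex of the chain representing $v$, let $i$ head for a cheapest edge that is still available. Ties are broken in a fixed order in which the prescribed edge comes first. Nobody else has a choice during this turn, so the result is an SPE with the required outcome.

If $v=\mathsf{src}$, the turn is a single step. We continue with $\sigma'$ after the prescribed joint move, and with a deterring SPE after each unilateral deviation. After any other joint move, we use an SPE provided by Lemma 8. The one-step deviation principle again applies. ∎
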